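# CONVERGENCE AND DIVERGENCE THEOREMS FOR AN ASYMPTOTICALLY $k$-STRICT PSEUDO-CONTRACTION AND A MIXED EQUILIBRIUM PROBLEM: THE THRESHOLD $1/(n\log n)$ IN $\mathbb R^d$, $d\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Zhou and Liou proved that an iteration combining a firmly nonexpansive equilibrium resolvent with the powers of an asymptotically $k$-strict pseudo-contraction converges weakly, provided that a common solution exists and the asymptotic constants $\gamma_n$ are summable. We show that in finite-dimensional spaces summability can be replaced by $\gamma_n=O(1/(n\log n))$. This order is best possible in every finite dimension $d\ge4$: for each positive null sequence with $\gamma_n\,n\log n\to\infty$, we construct a problem on the four-dimensional cube for which the iteration diverges.

*2020 Mathematics Subject Classification.* 47H09, 47H05, 47J26, 52A20.

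*Key words and phrases.* Mixed equilibrium problem, asymptotically $k$-strict pseudo-contraction, counterexample, nested convex sets.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $\varphi:C\to\mathbb R$ and a bifunction $\Theta:C\times C\to\mathbb R$ vanishing on the diagonal, the mixed equilibrium problem asks for $x^*\in C$ with

$$\Theta(x^*,y)+\varphi(y)-\varphi(x^*)\ge0,\quad\forall y\in C.\tag{MEP}$$

We write $\Omega$ for its solution set and $F(T)$ for the fixed point set of a mapping $T:C\to C$. The mapping $T$ is an asymptotically $k$-strict pseudo-contraction with constants $\gamma_n$ if $0\le k<1$, $0\le\gamma_n\to0$, and

$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2\tag{1}$$

for all $x,y\in C$ and $n\ge1$.

Extending work of Tada and Takahashi [10] and of Kim and Xu [5], Yao, Zhou and Liou [12] proposed the following scheme for finding a point of $F(T)\cap\Omega$:

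$$\begin{cases}\Theta(y_n,x)+\varphi(x)-\varphi(y_n)+\frac1r\langle K'(y_n)-K'(x_n),\eta(x,y_n)\rangle\ge0,\quad\forall x\in C,\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_n[\delta y_n+(1-\delta)T^ny_n].\end{cases}\tag{YZL}$$

Here $r>0$, $k<\delta<1$, and $\alpha_n$ stays in a compact subset of $(0,1)$. Under the hypotheses recalled in Section 2, their Theorem 3.2 gives weak convergence when $\sum\gamma_n<\infty$.

Summability is the standard assumption for iterations of this kind. It appears in Schu [9], Tan and Xu [11], and Kim and Xu [5], and also in the quantitative results of Kohlenbach, Leuştean and Nicolae [6], which assume compactness. If the powers $T^n$ are replaced by unrelated mappings satisfying (1), it is needed even on the real line, as the mappings $x\mapsto\sqrt{1+\gamma_n}\,x$ show.

We ask how far summability can be relaxed in (YZL) in finite dimensions. This setting is natural because the hypotheses of [12] on $K$ force $\dim H<\infty$ whenever $C$ has an interior point (Remark 2.1).

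Theorem 3.1 shows that in finite dimensions it is enough to assume

$$\sup_{n\ge1}\ \sum_{m=n}^{n^2}\gamma_m<\infty.\tag{A}$$

This holds when $\gamma_n=O(1/(n\log n))$. Theorem 3.2 gives a divergent example on $[0,1]^4$ for every null sequence satisfying

$$\limsup_{Q\to\infty}\ (\log Q)\min_{1\le n\le Q}n\gamma_n=\infty.\tag{B}$$

This holds when all $\gamma_n>0$ and $\gamma_n\,n\log n\to\infty$. For positive null sequences with $n\gamma_n$ monotone, the two theorems give a necessary and sufficient condition in $\mathbb R^d$, $d\ge4$. To our knowledge, neither a general convergence theorem for (YZL) with nonsummable constants nor a finite-dimensional counterexample has appeared before.

## 2. Preliminaries

Let $S_r$ be the mapping $x_n\mapsto y_n$ defined by the first line of (YZL); see [3]. We call the data *admissible* if $\varphi$ is convex and lower semicontinuous, $S_r:C\to C$ is single-valued and firmly nonexpansive, $F(T)\cap\Omega\ne\emptyset$, and the following conditions of [12] hold with positive constants $c_2\ge c_1c_3$.

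- (H1) $\Theta(x,y)+\Theta(y,x)\le0$.
- (H2) $\Theta$ is concave and upper semicontinuous in its first variable.
- (H3) $\Theta$ is convex in its second variable.
- (H4) $\eta(x,y)=-\eta(y,x)$ and $\|\eta(x,y)\|\le c_1\|x-y\|$. Moreover, $\eta$ is affine in its first variable and weakly sequentially continuous in its second.
- (H5) $K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac{c_2}2\|x-y\|^2$. Moreover, $K'$ is $c_3$-Lipschitz and sequentially weak-to-norm continuous.
- (H6) For each $x\in C$ there is $z\in C$ such that $\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle<0$ for all $y\in C$ outside a bounded set.

For admissible data, $\Omega=F(S_r)$.

**Remark 2.1.** Adding the inequality in (H5) to the same inequality with $x$ and $y$ exchanged gives $c_2\|x-y\|\le c_1\|K'(x)-K'(y)\|$. So weakly convergent sequences in $C$ converge in norm. If $C$ contains a ball, then $\dim H<\infty$.

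**Lemma 2.1** ([2, Chapter II]).

(i) *A monotone operator on $\mathbb R^d$ with values in a compact convex set has a maximal monotone extension with values in that set. This extension is defined on all of $\mathbb R^d$.*

(ii) *The sum of two maximal monotone operators, one of which is everywhere defined, is maximal monotone.*

(iii) *If $M$ is maximal monotone, then $(I+M)^{-1}$ is everywhere defined and firmly nonexpansive.*

The next lemma is a version of Krauss's representation of monotone operators by saddle functions (see [7]). We prove the form that we need.

**Lemma 2.2.** *Let $C$ be bounded, $S:C\to C$ firmly nonexpansive, and $r>0$. Put $\varphi=0$, $K=\frac12\|\cdot\|^2$ and $\eta(x,y)=x-y$. Then there is a Lipschitz bifunction $\Theta$, vanishing on the diagonal and satisfying* (H1)–(H3), *for which $S_r=S$.*

*Proof.* The set $\mathcal A=\{(Sz,z-Sz):z\in C\}$ is monotone, and its second components have norm at most $D=\operatorname{diam}C$. Define

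$$B(x,y)=\sup\Big\{\sum t_i\langle p_i,y-y_i\rangle-D\Big\|x-\sum t_iy_i\Big\|\Big\},$$

where the supremum is over finite families $(y_i,p_i)\in\mathcal A$ and convex weights $t_i$. The function $B$ is finite, Lipschitz, and convex in $y$. Mixing two families shows that it is concave in $x$.

For $(y_0,p_0)\in\mathcal A$ we have $B(y_0,y)\ge\langle p_0,y-y_0\rangle$. Monotonicity gives $\langle p_i,y_0-y_i\rangle\le\langle p_0,y_0-y_i\rangle$, whence $B(y,y_0)\le\langle p_0,y_0-y\rangle$. Thus $\Theta(x,y)=(B(x,y)-B(y,x))/(2r)$ satisfies (H1)–(H3) and

$$r\Theta(Sz,y)\ge\langle z-Sz,y-Sz\rangle,\quad\forall y,z\in C.$$

So $Sz$ solves the auxiliary problem at $z$. Adding the inequalities for two solutions shows that it is the only solution. □

We also need a length estimate. Let $0<\theta\le1$. A *$\theta$-chain* in $\mathbb R^d$ is a family $(q_i,\nu_i,s_i,w_i)$, indexed by a finite interval $I$ of integers, with the following properties:

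- $q_i,\nu_i\in\mathbb R^d$ and $\|\nu_i\|\le1$;
- the real numbers $s_i$ are nondecreasing, $w_i\ge0$, and $\|q_{i+1}-q_i\|\le w_i$;
- whenever $l\ge i+2$, the pair $(q,s)=(q_l,s_l)$ satisfies

$$\langle\nu_i,q-q_i\rangle+s-s_i\ge\theta w_i.\tag{2}$$

A *target* of a subinterval $J\subset I$ is a pair $(q,s)$ such that $s\ge s_i$ and (2) holds for every $i\in J$. We write $q_J,s_J$ for the values at the first index of $J$, and put

$$W_J=\sum_{i\in J}w_i,\qquad\Delta_J(q,s)=\|q-q_J\|+s-s_J.$$

**Lemma 2.3.** *There is $L=L(d,\theta)$ such that $W_I\le L\Delta_I(q,s)$ for every $\theta$-chain in $\mathbb R^d$ and every target $(q,s)$ of $I$.*

The model case is a path through nested convex sets in which each step is at most $1/\theta$ times the distance to the next set. For exact projections, a length bound follows from Manselli and Pucci [8]; see [1]. Daniilidis, Deville and Durand-Cartagena [4] treat a different relaxation, with a small error parameter. The final telescoping over a finite net below follows their idea. Our application requires arbitrarily small $\theta$.

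*Proof.* Call $J$ *$L$-good* if $W_J\le L\Delta_J$ for all targets of $J$. We use three facts.

(a) A single index is $1/\theta$-good.

(b) If $J'$ is $L'$-good and the interval $J''$ immediately after it is $L''$-good, their union is $(L'+L''+L'L'')$-good. This follows from $\Delta_{J''}\le\Delta_{J'}+W_{J'}$.

(c) If $J$ is $L$-good, there is $\mu$ with $\|\mu\|\le1$ such that every target of $J$ satisfies

$$\langle\mu,q-q_J\rangle+2(s-s_J)\ge W_J/L.$$

To prove (c), let $D=\max_{i\in J}(\theta w_i+\langle\nu_i,q_i-q_J\rangle)\ge0$ and $\bar s=\max_{i\in J}s_i$. Then $(q_J,\bar s+D)$ is a target, so $W_J/L\le D+\bar s-s_J$. Take $\mu=\nu_i$ for a maximizing index $i$. By (2), $D\le\langle\mu,q-q_J\rangle+s-s_i$, and (c) follows.

We now use induction on $d$. For $d=0$ we have $\theta w_i\le s_{i+2}-s_i$, where $s_l=s$ beyond the last index. Hence $L=2/\theta$ works. Let $d\ge1$, $L_0=L(d-1,\theta)\ge1$ and $\tau=1/(4L_0)$.

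Call $I$ *flat* if some unit vector $e$ satisfies $|\langle\nu_i,e\rangle|\le\tau$ for all $i\in I$. In that case project all vectors onto $e^\perp$, and replace $s_i$ and $s$ by

$$s_i+\tau\sum_{l\in I,\ l<i}w_l\qquad\text{and}\qquad s+\tau(\|q-q_I\|+2W_I).$$

Projection changes the left side of (2) by at most $\tau\|q-q_i\|$, so we obtain a $\theta$-chain and a target in dimension $d-1$. Hence $W_I\le2L_0\Delta_I+W_I/2$. Thus flat chains are $4L_0$-good.

Let $N$ bound the cardinality of a $\tau/2$-separated subset of the unit ball. Partition that ball into finitely many cells of diameter at most $\tau/(8N)$. We use a second induction, on the number $c$ of cells met by the $\nu_i$, to show that $I$ is good with a constant depending only on $d,\theta,c$. The case $c=0$ is the empty chain.

We may assume that $I$ is not flat. Choose a maximal $\tau/2$-separated subset $\{u_l\}$ of $\{\nu_i\}$, and put $u=\sum u_l$. Then

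$$\sum_l|\langle u_l,v\rangle|\ge\tfrac\tau2\|v\|,\quad\forall v\in\mathbb R^d.\tag{3}$$

Cut $I$ from the left into minimal intervals $J_1,\dots,J_m$, each meeting all $c$ cells, and a remainder meeting fewer cells. Removing the last index of $J_t$ leaves fewer than $c$ cells. By the second induction, (a) and (b), every $J_t$ is therefore $B$-good for some $B=B(d,\theta,c)$.

Fix $J=J_t$ and a target $(q,s)$ of $J$. Put $v=q-q_J$ and $\sigma=s-s_J$. By (2), $\langle\nu_i,v\rangle\ge-\sigma-W_J$ for $i\in J$. Each $u_l$ shares a cell with such a $\nu_i$, so

$$\langle u_l,v\rangle\ge-\sigma-W_J-\frac{\tau\|v\|}{8N}.$$

If $\beta\ge0$ and $z\ge-\beta$, then $z\ge|z|-2\beta$. Thus (3) yields

$$\langle u,v\rangle\ge\tfrac\tau4\|v\|-2N(\sigma+W_J).$$

Add $(2N+1)B$ times the inequality in (c). With $M=2N+2(2N+1)B$, we get

$$\langle u+(2N+1)B\mu,v\rangle+M\sigma\ge\tfrac\tau4\|v\|+W_J.$$

Fix a finite $\tau/4$-net $\mathcal E$ in the ball of radius $M$. It contains a vector $e_t$ such that all targets of $J_t$ satisfy

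$$W_{J_t}\le\langle e_t,q-q_{J_t}\rangle+M(s-s_{J_t}).\tag{4}$$

Give $J_t$ the color $(e_t,\ t\bmod2)$, and let $(q,s)$ be a target of $J_1\cup\dots\cup J_m$. If $t<t'$ have the same color, then $(q_{J_{t'}},s_{J_{t'}})$ is a target of $J_t$. So (4) telescopes within each color. The total weight of a color is therefore at most $M\Delta_J(q,s)$, where $J$ is its first interval.

Order the colors by first appearance. Then $\Delta_J(q,s)$ is at most $\Delta_I(q,s)$ plus the total weight of the earlier colors. It follows that $J_1\cup\dots\cup J_m$ is $(1+M)^{2|\mathcal E|}$-good. Attaching the remainder by (b) completes both inductions. □

## 3. Main results

Only the firm nonexpansiveness of $S_r$ will matter, so we study the following form of (YZL).

**Algorithm 3.1.** *Let $S:C\to C$ be firmly nonexpansive and let $T:C\to C$ satisfy* (1). *Let $\delta\in(k,1)$ and $\alpha_n\in[a,1]$, where $a>0$. Starting from $x_0\in C$, put*

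$$y_n=Sx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n[\delta y_n+(1-\delta)T^ny_n].\tag{5}$$

**Theorem 3.1.** *Let $C\subset\mathbb R^d$ be closed and convex, not necessarily bounded. If $F(T)\cap F(S)\neq\emptyset$ and* (A) *holds, then the sequence* (5) *converges to a point of $F(T)\cap F(S)$.*

*Proof.* Let $G$ be the supremum in (A), and fix $p\in F(T)\cap F(S)$. The letter $c$ denotes constants depending only on $G,a,\delta,k$.

*Step 1. Basic estimates.* Put $V_n=\delta I+(1-\delta)T^n$ and $U_n=(1-\alpha_n)I+\alpha_nV_nS$. As in [12], inequality (1) gives

$$\|V_nx-V_ny\|^2\le(1+\gamma_n)\|x-y\|^2-(1-\delta)(\delta-k)\|(I-T^n)x-(I-T^n)y\|^2.$$

So $V_n$ and $U_n$ are $\sqrt{1+\gamma_n}$-Lipschitz, and all powers of $T$ are $c$-Lipschitz. In particular,

$$\|T^nx-x\|\le cn\|Tx-x\|,\qquad\|Tx-x\|\le c\|T^nx-x\|+\|T^{n+1}x-x\|.\tag{6}$$

Let $\rho_n^2=\|x_n-y_n\|^2+\|y_n-T^ny_n\|^2$. Since $S$ is firmly nonexpansive,

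$$\|x_{n+1}-p\|^2\le(1+\gamma_n)\|x_n-p\|^2-a(1-\delta)(\delta-k)\rho_n^2.\tag{7}$$

Both $\|x_{n+1}-x_n\|$ and $\|T^nx_n-x_n\|$ are at most $c\rho_n$. Hence (6) gives

$$\|Sx_n-x_n\|+\|Tx_n-x_n\|\le c(\rho_n+\rho_{n+1}).\tag{8}$$

*Step 2. A sparse subsequence.* Let $N_j=2^{32^j}$ for $j\ge1$. The sum of $\gamma_n$ over $[N_j,2N_{j+1}]\subset[N_j,N_j^{64}]$ is at most $6G$. So every composition of consecutive $U_n$ with indices in this interval is $\Lambda$-Lipschitz, where $\Lambda=e^{3G}$.

Summing (7) over $N_j\le n\le2N_j$ gives $\sum\rho_n^2\le c\|x_{N_j}-p\|^2$. By (8), we can choose $n_j\in[N_j,2N_j)$ so that the points $q_j=x_{n_j}$ satisfy

$$\|Sq_j-q_j\|+\|Tq_j-q_j\|\le cN_j^{-1/2}\|q_{j-1}-p\|,\quad j\ge2.\tag{9}$$

Here we used $\|x_{N_j}-p\|\le\Lambda\|q_{j-1}-p\|$.

*Step 3. The subsequence is a chain.* Fix $i\le m$ and put $R=\max_{i\le l\le m}\|q_l-p\|$. For $i\le j\le m$, let

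$$D_j=\operatorname{conv}\big(\{p\}\cup\{q_l:j+2\le l\le m\}\big),\qquad N=N_{j+1}.$$

By (9), each listed generator $z$ of $D_j$ satisfies $\|Sz-z\|+\|Tz-z\|\le cRN^{-16}$.

By (A), there is $t\in[N^8,2N^8)$ with $\gamma_t+\gamma_{t+1}\le2GN^{-8}$. Let $V$ be any of $S,V_t,V_{t+1}$. Its squared Lipschitz constant is at most $1+2GN^{-8}$, and by (6) it moves each generator by at most $cRN^{-8}$. For a convex combination $q=\sum\lambda_lz_l$ of generators, a standard identity gives

$$\|Vq-q\|^2=\sum\lambda_l\big(\|Vq-z_l\|^2-\|q-z_l\|^2\big)\le cR^2N^{-8}.$$

By (6), every $q\in D_j$ therefore satisfies $\|Sq-q\|+\|Tq-q\|\le cRN^{-4}$, and so $\|U_nq-q\|\le cnRN^{-4}$ for $n\ge1$.

The mapping $\Phi=U_{n_{j+1}-1}\cdots U_{n_j}$ sends $q_j$ to $q_{j+1}$. For $q\in D_j$,

$$\|\Phi q-q\|\le\Lambda\sum_{n_j\le n<n_{j+1}}\|U_nq-q\|\le cRN^{-2}.$$

Put $w_j=\|q_{j+1}-q_j\|$ and $\theta=1/(1+\Lambda)$. The triangle inequality now yields

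$$\theta w_j\le\operatorname{dist}(q_j,D_j)+c_*RN_{j+1}^{-2},\tag{10}$$

where $c_*$ is independent of $i,j,m$.

Let $\nu_j$ be the unit vector pointing from $q_j$ to its projection on $D_j$, or $0$ if $q_j\in D_j$. Then $\langle\nu_j,q-q_j\rangle\ge\operatorname{dist}(q_j,D_j)$ for $q\in D_j$. Put $s_j=c_*R\sum_{i\le l<j}N_{l+1}^{-2}$. By (10), these data form a $\theta$-chain on $\{i,\dots,m\}$ with target $(p,s_{m+1})$.

*Step 4. Convergence.* With $W=\sum_{j=i}^mw_j$, Lemma 2.3 gives

$$W\le L\|q_i-p\|+Lc_*R\sum_{l>i}N_l^{-2}.$$

Fix $i$ so large that $Lc_*\sum_{l>i}N_l^{-2}\le\frac12$. Since $R\le\|q_i-p\|+W$, we get $W\le(2L+1)\|q_i-p\|$ for every $m$. Hence $q_j$ converges to some $w$, and (9) shows that $w\in F(T)\cap F(S)$. Finally, $\|x_n-w\|\le\Lambda\|q_j-w\|$ for $n_j\le n\le n_{j+1}$. Thus $x_n\to w$. □

**Corollary 3.1.** *Let $\dim H<\infty$, let the data be admissible, and let $\delta\in(k,1)$ and $\alpha_n\in[a,1]$ with $a>0$. If* (A) *holds, and in particular if $\gamma_n=O(1/(n\log n))$, then* (YZL) *converges to a point of $F(T)\cap\Omega$.*

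**Example 3.1.** The corollary covers mappings that admit no summable constants. Form a sequence $(l_m)$ from successive blocks, the $j$th consisting of one term $4^{-j}$ followed by $2^j$ terms $4^{-j}(1+2^{-j}/j)$. Put $z_m=\sum_{i\ge m}l_i$. On $[0,z_1]$, let $T0=0$ and $Tz_m=z_{m+1}$, and interpolate affinely.

For $n\ge2$, the largest slope of $T^n$ is $\sup_m l_{m+n}/l_m=1+2^{-j}/j$, where $j=\lceil\log_2n\rceil$. So, for every $k$, the least constants in (1) have exact order $1/(n\log n)$.

We now show that this order cannot be increased.

**Theorem 3.2.** *Let $\gamma_n\ge0$ tend to $0$ and satisfy* (B). *Let $r>0$, $\delta\in(0,1)$ and $\alpha_n\in[a,1]$, with $a>0$, be given. Then there are admissible data on $C=[0,1]^4$ and a point $x_0\in C$ such that*

$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2,\quad\forall x,y\in C,\ n\ge1,\tag{11}$$

*and the sequence* (YZL) *does not converge. One may take $\varphi=0$, $K=\frac12\|\cdot\|^2$, $\eta(x,y)=x-y$, and $\Theta$ Lipschitz.*

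We write points as $x=(u,v,g,h)$, and use $x_u,x_v,x_g,x_h$ for their coordinates. The coordinate $u$ will oscillate. To move $u$, the resolvent must also move $v$ toward the solution set. It creates a small offset $h$, which $T^n$ uses to move $v$ back. The permissible offset depends on $n$, whereas the resolvent does not. The coordinate $g$ therefore serves as a clock: the resolvent pushes it up, while $T^n$ pulls it down with a force that grows with $n$.

*Proof.* We construct pairs $(S_j,T_j)$ inductively and pass to a limit. The *stage-$j$ sequence* is (5) for $(S_j,T_j)$, started at $x_0=(0,\frac12,\frac12,0)$.

*Step 1. Parameters.* For $j\ge1$, put

$$\ell_j=1-2^{-j},\qquad\omega_j=\frac{2^{-j}}{100},\qquad A_j=\frac4{(1-\delta)\omega_j}.$$

Let $u_j^*=1$ for odd $j$ and $u_j^*=0$ for even $j$. Start with $b_0=\frac12$, $\lambda_1=\frac14$ and $\varepsilon_0=\frac14$.

At stage $j$ we choose an integer $Q_j$ from a fixed sequence along which the expression in (B) tends to infinity. We then set

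$$\sigma_j=Q_j^{-1/9},\qquad N_j=\sigma_j^{-6},\qquad E_j=\frac{18}{aN_j\log N_j},\qquad\varepsilon_j=E_j\sigma_j^2,$$

$$o_j=b_{j-1}-\lambda_j,\qquad b_j=o_j+\lambda_j\sigma_j^3,\qquad\lambda_{j+1}=\tfrac12\lambda_j\sigma_j^3.$$

Thus $\frac14\le o_j<o_{j+1}<b_j<b_{j-1}$. Each stage imposes finitely many requirements. All of them hold once $Q_j$ is large enough, with the earlier stages fixed. Note that $\lambda_j$ is fixed before $Q_j$.

Let $\tau_j(g)=((g-o_j)/\lambda_j)^{1/3}$ on $[b_j,b_{j-1}]$. Extend it by the constant $\sigma_j$ to the left and by $1$ to the right. Inside this interval,

$$3\tau_j^2\tau_j'=1/\lambda_j.\tag{12}$$

Define

$$f_j(g)=\frac{E_j}{\lambda_jN_j}(\tau_j(g)-\sigma_j),\qquad\kappa_j(g)=\frac{E_j}{16N_j}(\tau_j(g)-2\sigma_j)_+^4,$$

$$\psi_j(g,h)=A_j\Big(\min\big\{h,\sqrt{E_j}\,(\tau_j(g)-4\sigma_j)_+\big\}\Big)^2.$$

By (12), $(\kappa_j')^2\le\frac12\kappa_jf_j'$. We require $\sigma_j<\frac1{16}$, $\kappa_j,\psi_j\le2^{-j-1}$, and

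$$Q_j\sup f_j'\le\frac12,\qquad\frac{2Q_jE_j}{\lambda_jN_j}\le\lambda_j\sigma_j^3,\qquad\frac{E_j}{\lambda_jN_j}\le\frac{E_{j-1}}{2\lambda_{j-1}N_{j-1}}\quad(j\ge2\text{ in the last}).\tag{13}$$

This is possible because the first two left sides are $O(\sigma_j)$ and $O(\sigma_j^3/\log N_j)$, and the third tends to $0$.

*Step 2. The mappings $T_j$.* Let $f,\kappa,\psi$ be the sums of $f_i,\kappa_i,\psi_i$ over $1\le i\le j$, with empty sums for $j=0$. Put $\pi(g)=g-f(g)$ and

$$T_j(u,v,g,h)=\big(u,\ (1-\kappa(g))(v-\psi(g,h))_+,\ \pi(g),\ 0\big).$$

The intervals $(b_i,b_{i-1})$ are disjoint. Hence $0\le f'\le\frac12$ and $(\kappa')^2\le\frac12\kappa f'$ outside a finite set. In particular, $\pi$ is increasing and bi-Lipschitz with $\pi(0)=0$, and $T_j(C)\subset C$.

We claim that $T_j$ satisfies (11), and that $T_j^t$ is nonexpansive for all large $t$.

Put $g_m=\pi^m(g)$ and $D_t=1-\prod_{m<t}(1-f'(g_m))$. We first show that, for $i\le j$, $t\ge1$ and almost every $(g,h)$,

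$$(\partial_h\psi_i)^2+\frac{2(\partial_g\psi_i)^2}{D_t}\le2^{-i}\sum_{m<t}\kappa_i(g_m)+4^{-i}\gamma_t\mathbf 1_{\{t<Q_i\}}.\tag{14}$$

If $D_t=0$, then $\partial_g\psi_i=0$, and we read the quotient as $0$.

The left side of (14) is nonincreasing in $t$ and the sum is nondecreasing, so it suffices to treat $t\le Q_i$. We drop the index $i$ from the parameters. We may assume that $\tau=\tau_i(g)>4\sigma$, since otherwise the left side vanishes almost everywhere.

By (13), $f\le2E/(\lambda N)$ on $[0,b_{i-1}]$. Since $\pi$ is increasing, (13) also gives $g_m\ge\min\{g,b_{i-1}\}-\lambda\sigma^3$ for $m\le Q$. Hence $\tau_i(g_m)\ge3\tau/4$. Writing $s=t\tau^2/N$, we obtain

$$\sum_{m<t}\kappa_i(g_m)\ge\frac{tE\tau^4}{4096N}=\frac{EN}t\cdot\frac{s^2}{4096}.\tag{15}$$

Next, $(\partial_h\psi_i)^2\le4A^2E\tau^2$ and $|\partial_g\psi_i|\le2AE\tau\tau_i'(g)$. If $\partial_g\psi_i\ne0$, then $g$ and the $g_m$ lie in $(b_i,b_{i-1})$, where $f'$ is decreasing. By (12) and (13),

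$$D_t\ge\tfrac12tf'(g)=\frac{3tE}{2N}\tau^2\tau_i'(g)^2.$$

So the left side of (14) is at most $6A^2(s+1)EN/t$.

Choose $s_0$, depending only on $i$ and $A$, such that $6A^2(s+1)\le2^{-i}s^2/4096$ for $s\ge s_0$. For such $s$, (14) follows from (15). For large $Q$ this includes $t=Q$, where $s\ge16/\sigma$. If $s<s_0$, then $t<Q$, and (B) allows us to require

$$\frac{6A^2(s_0+1)EN}t=\frac{108A^2(s_0+1)}{at\log N}\le4^{-i}\gamma_t,\qquad1\le t\le Q.$$

This proves (14). These requirements on $Q_i$ do not depend on $j$. Multiplying (14) by $2^i$, summing, and using the Cauchy–Schwarz inequality gives

$$(\partial_h\psi)^2+\frac{2(\partial_g\psi)^2}{D_t}\le\sum_{m<t}\kappa(g_m)+\gamma_t.\tag{16}$$

The term $\gamma_t$ can be omitted when $t\ge\max_{i\le j}Q_i$.

Now $T_j^t(u,v,g,h)=(u,(v_t)_+,g_t,0)$, where $v_0=v-\psi(g,h)$ and $v_{m+1}=(1-\kappa(g_m))v_m$. Let $(\xi_m,\zeta_m)$ be the derivative of $(v_m,g_m)$ in a direction $(\xi,\zeta,\chi)$ of $(v,g,h)$. Almost everywhere,

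$$\xi_0=\xi-\zeta\,\partial_g\psi-\chi\,\partial_h\psi,\qquad\zeta_0=\zeta,$$

$$\xi_{m+1}=(1-\kappa(g_m))\xi_m-\kappa'(g_m)v_m\zeta_m,\qquad\zeta_{m+1}=(1-f'(g_m))\zeta_m.$$

Convexity of the square, together with $|v_m|\le1$ and $(\kappa')^2\le\frac12\kappa f'$, yields

$$\xi_{m+1}^2\le(1-\kappa(g_m))\xi_m^2+\tfrac12(\zeta_m^2-\zeta_{m+1}^2).$$

Put $\Pi=\prod_{m<t}(1-\kappa(g_m))$, so that $\Pi\le(1+\sum_{m<t}\kappa(g_m))^{-1}$. Since $\zeta_t^2\le(1-D_t)\zeta^2$, we get

$$\xi_t^2+\zeta_t^2\le\Pi\xi_0^2+(1-\tfrac12D_t)\zeta^2.$$

By the Cauchy–Schwarz inequality and (16),

$$\Pi\xi_0^2\le(1+\gamma_t)(\xi^2+\tfrac12D_t\zeta^2+\chi^2).$$

Hence $\xi_t^2+\zeta_t^2\le(1+\gamma_t)(\xi^2+\zeta^2+\chi^2)$, and $\gamma_t$ can be omitted for large $t$. The mappings are Lipschitz, the cube is convex, and taking the positive part is nonexpansive. The claim follows.

*Step 3. The mappings $S_j$.* Drop the index $j$ from the parameters. For $g\ge b_j$, put $e(g)=E\tau_j(g)^2$ and

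$$\beta(g)=\begin{cases}\dfrac E{\lambda\tau_j(g)},&g\le b_{j-1},\\[2mm]\dfrac E\lambda\Big(1-\dfrac{g-b_{j-1}}\lambda\Big)_+,&g\ge b_{j-1}.\end{cases}$$

The function $\beta$ is continuous and nonincreasing, and $\beta(g)(g-o_j)\le e(g)$. Consider the sets

$$Z_j=\{0\le u\le1,\ \ell\le v\le\ell+\omega,\ g\ge b_j,\ h\ge0\},$$

$$O_j=\{-1<u<2,\ v>\ell+25\omega,\ g>o_j,\ h>-\sigma\sqrt E\}.$$

Define $M=0$ on $O_j$. On $Z_j$, define

$$M(x)=\Big(e(g)(u-u^*),\ \ e(g)\frac{v-\ell-2\omega}{4\omega^2},\ \ -\beta(g),\ \ -\big(\sqrt{e(g)}-h\big)_+\Big).$$

We check that $M$ is monotone. First take two points of $Z_j$, and let $\Delta$ denote differences between them. For $|X_1|,|X_2|\le1$,

$$\Delta(eX)\,\Delta X=\big(\Delta(\sqrt e\,X)\big)^2-X_1X_2(\Delta\sqrt e)^2\ge-(\Delta\sqrt e)^2.$$

This applies to the first two coordinates, with $X=u-u^*$ and $X=(v-\ell-2\omega)/(2\omega)$.

With $z=(\sqrt e-h)_+$, the fourth coordinate contributes

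$$-\Delta z\,\Delta h\ge(\Delta z)^2-\Delta z\,\Delta\sqrt e\ge-\tfrac14(\Delta\sqrt e)^2.$$

If $\tau,\tilde\tau$ are the two values of $\tau_j$, the third coordinate contributes

$$-\Delta\beta\,\Delta g\ge E(\tilde\tau^{-1}-\tau^{-1})(\tau^3-\tilde\tau^3)\ge3E(\tau-\tilde\tau)^2=3(\Delta\sqrt e)^2.$$

The total is nonnegative. Next take $x\in Z_j$ and $x'\in O_j$. The four terms of $\langle M(x),x-x'\rangle$ are at least $-2e$, $6e$, $-e$ and $-e$, respectively. So $M$ is monotone.

For large $Q_j$, the values of $M$ lie in the compact convex set

$$\{p:\ \|p\|\le2\sqrt E,\ p_v\le0,\ p_g\le0\}.$$

Let $M_j$ be a maximal monotone extension with values in this set, given by Lemma 2.1. Since $O_j$ is open, monotonicity forces $M_j=\{0\}$ on $O_j$.

For $i\ge0$, let $R_i$ be the subdifferential of $x\mapsto\varepsilon_i(\ell_{i+1}-x_v)_+$. With $\mathcal N_C$ the normal cone of $C$, put

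$$\mathcal M_j=R_0+\sum_{i=1}^j(M_i+R_i),\qquad S_j=(I+\mathcal M_j+\mathcal N_C)^{-1}.$$

Then $S_j$ is firmly nonexpansive with values in $C$. Writing $P_C$ for the metric projection, $y=S_jx$ means that

$$y=P_C(x-p)\quad\text{for some }p\in\mathcal M_j(y).\tag{17}$$

Also $S_jx=S_{j-1}(x-p)$ for some $p\in(M_j+R_j)(S_jx)$. Hence $\|S_jx-S_{j-1}x\|\le2\sqrt{E_j}+\varepsilon_j$.

Thus $(S_j,T_j)\to(S_{j-1},T_{j-1})$ uniformly as $Q_j\to\infty$. In particular, each fixed term of the stage-$j$ sequence tends to the corresponding term of the stage-$(j-1)$ sequence.

*Step 4. The stage-$j$ sequence converges to a point of the form $(u,\ell_{j+1},b_j,0)$.* For $j=0$ the sequence is constant. Let $j\ge1$.

The set $C_j=\{x\in C:x_v\le\ell_{j+1},\ x_g\ge b_j\}$ contains $x_0$ and is invariant under $T_j$. It is also invariant under $S_j$. Indeed, for $x\in C_j$ and $y=S_jx$, (17) gives $y_g\ge x_g$. If $y_v>\ell_{j+1}$, then $y\in O_i$ for all $i\le j$ and $\mathcal M_j(y)=\{0\}$. This would give $y=x$, a contradiction.

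The point $(0,\ell_{j+1},b_j,0)$ is fixed by both mappings. By Step 2, $T_j$ admits constants that are eventually zero. So Theorem 3.1 shows that the sequence converges to a common fixed point in $C_j$.

A fixed point of $T_j$ in $C_j$ has $h=0$ and $g=b_j$. A fixed point of $S_j$ has $v\ge\ell_{j+1}$, since otherwise $p_v\le-\varepsilon_j$ in (17). This proves the assertion.

*Step 5. For large $Q_j$, the first coordinate of the stage-$j$ sequence comes within $1/8$ of $u_j^*$.* Again drop the index $j$ from the parameters. Let $n_1=\lfloor N/(64\sigma^2)\rfloor$. For $1\le n\le n_1+1$, put

$$\bar\tau_n=\min\{1,\sqrt{N/n}\},\qquad Y_n=o_j+\lambda\bar\tau_n^3,\qquad X_n=Y_n-\beta(Y_n),$$

$$B_n=\{x\in C:\ \ell-\varepsilon_{j-1}\le x_v\le\ell+\tfrac\omega2,\ \ X_n\le x_g\le b_{j-1}+\lambda\}.$$

These boxes increase with $n$.

By Step 4, there is $n_0\ge1$, independent of $Q_j$, at which the stage-$(j-1)$ sequence satisfies $\ell-\varepsilon_{j-1}<v\le\ell$ and $g<b_{j-1}+\lambda$. For large $Q_j$, the stage-$j$ point $x_{n_0}$ therefore satisfies all the inequalities defining $B_{n_0}$, except possibly the lower bound on $g$.

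That bound also holds. The mapping $S_j$ never lowers $g$, and one application of $T_j$ lowers $\min\{g,b_{j-1}\}$ by at most $E/(\lambda N)$. Hence, if $N\ge n_0^2$,

$$(x_{n_0})_g\ge b_{j-1}-\frac{n_0^2E}{\lambda N}\ge b_{j-1}-\frac E\lambda=X_{n_0}.$$

Now suppose that $x=x_n\in B_n$, where $n_0\le n\le n_1$. We compute $y=S_jx$ one coordinate at a time.

The equation $y_g-\beta(y_g)=x_g$ has a solution in $[Y_n,b_{j-1}+\lambda]$. Put $e=e(y_g)$ and

$$y_u=\frac{x_u+eu^*}{1+e},\qquad y_h=\max\Big\{x_h,\frac{x_h+\sqrt e}2\Big\}.$$

Choose $y_v\in[\ell,\ell+\omega]$ such that

$$x_v\in y_v+e\,\frac{y_v-\ell-2\omega}{4\omega^2}-\varepsilon_j+\varepsilon_{j-1}\,\partial(\ell-\cdot)_+(y_v).$$

This is possible for large $Q_j$, because the right side covers $[\ell-\varepsilon_{j-1},\ell+\omega/2]$ as $y_v$ runs through $[\ell,\ell+\omega]$.

The resulting point $y$ lies in $C\cap Z_j$ and in every $O_i$ with $i<j$. Our equations say that $x-y\in\mathcal M_j(y)$. Thus $y=S_jx$. Since $\varepsilon_j\le e$, we also have

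$$y_v=\ell\qquad\text{or}\qquad y_v\le x_v+e/\omega.\tag{18}$$

Let $z=\delta y+(1-\delta)T_j^ny$. We show that $z\in B_n$.

For $g\le b_{j-1}+\lambda$, all $\kappa_i$ and $\psi_i$ with $i<j$ vanish, by the definition of $\lambda_j$. Since $\tau_j(y_g)\ge\bar\tau_n\ge8\sigma$ and $y_h\ge\sqrt e/2$, we have

$$Ae/4\le\psi_j(y_g,y_h)\le AE.$$

For large $Q_j$ we have $AE<\ell$. By (18) and the choice of $A$,

$$z_v\le y_v-e/\omega\le\max\{\ell,x_v\}.$$

In the other direction, for large $Q_j$,

$$z_v\ge\ell-AE-nE/N\ge\ell-AE-E/\sigma^2\ge\ell-\varepsilon_{j-1}.$$

For the clock, $f(Y_n)=f_j(Y_n)$, and $n\bar\tau_n^2\le N$ gives $nf(Y_n)\le\beta(Y_n)$. Therefore

$$b_{j-1}+\lambda\ge y_g\ge z_g\ge\pi^n(Y_n)\ge Y_n-nf(Y_n)\ge X_n.$$

Thus $z\in B_n$, and $x_{n+1}=(1-\alpha_n)x+\alpha_nz\in B_n\subset B_{n+1}$.

By induction, these formulas hold for all $n_0\le n\le n_1$. In particular,

$$(x_{n+1})_u-u^*=\Big(1-\frac{\alpha_ne}{1+e}\Big)\big((x_n)_u-u^*\big).$$

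For $N\le n\le n_1$ we have $EN/n\le e\le1$. With $t_j=n_1+1$, it follows that

$$|(x_{t_j})_u-u^*|\le\exp\Big(-\frac9{\log N}\sum_{N\le n\le n_1}\frac1n\Big).$$

Since $n_1\sim N^{4/3}/64$, the right side tends to $\exp(-3)<1/8$ as $Q_j\to\infty$.

*Step 6. The limit.* Choose each $Q_j$ so large that, in addition:

- $t_j\ge j$;
- $S_j$ and $T_j$ are uniformly within $2^{-j}$ of $S_{j-1}$ and $T_{j-1}$;
- the stage-$j$ and stage-$(j-1)$ sequences differ by at most $2^{-j-3}$ at the times $t_1,\dots,t_{j-1}$.

Let $S$ and $T$ be the uniform limits on $C$. Then $S$ is firmly nonexpansive and $T$ satisfies (11).

Let $b_\infty=\lim b_j$, so that $o_j<b_\infty<b_j$ for all $j$. Every point $(u,1,b_\infty,0)$ of $C$ is fixed by all $S_j$ and $T_j$, and hence by $S$ and $T$.

The sequence (5) for $(S,T)$ is the termwise limit of the stage sequences. So $|(x_{t_j})_u-u_j^*|\le1/4$ for every $j$. Its first coordinate is therefore at least $3/4$ infinitely often and at most $1/4$ infinitely often.

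Finally, Lemma 2.2 realizes $S$ as $S_r$. Conditions (H4) and (H5) hold with $c_1=c_2=c_3=1$, and (H6) is vacuous because $C$ is bounded. □

**Corollary 3.2.** *Fix an integer $d\ge4$, numbers $0\le k<\delta<1$ and $r>0$, and a sequence $\alpha_n\in[a,1]$ with $a>0$. Let $\gamma_n>0$ tend to $0$, with $n\gamma_n$ monotone. The following are equivalent.*

(i) *The sequence* (YZL) *converges for every starting point and all admissible data in $\mathbb R^d$ satisfying* (1).

(ii) *$\gamma_n=O(1/(n\log n))$.*

*Proof.* Corollary 3.1 shows that (ii) implies (i). Suppose that (ii) fails. If $n\gamma_n$ is nonincreasing, the expression in (B) equals $Q\gamma_Q\log Q$, which is unbounded. If $n\gamma_n$ is nondecreasing, it equals $\gamma_1\log Q$. In both cases Theorem 3.2 applies. Since (11) implies (1), embedding the cube in $\mathbb R^d$ shows that (i) fails. □

**Remark 3.1.** These results do not determine the best condition in dimensions at most three or for infinite-dimensional $C$. They also leave open irregular sequences that satisfy neither (A) nor (B).
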